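\documentclass[11pt,a4paper,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\act}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Geometric Convergence of Random Function Iterations:
A Proof without Projections or Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Hermer, Luke and Sturm proved that random iterations of averaged
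  mappings on a separable Hilbert space converge geometrically in
  expectation if and only if the mean squared residual satisfies a
  global error bound. We prove this theorem, with the same constants,
  from the triangle inequality, the inequality $(\E Y)^2\le\E Y^2$ and
  Tonelli's theorem. The proof uses no projection onto the feasible
  set, no separability and no conditional expectation, and it is valid
  in any metric space. The same use of Tonelli's theorem also gives
  short proofs of their almost sure convergence theorems for
  paracontractions and for averaged mappings.
\end{abstract}

{\small
\noindent\textbf{2010 Mathematics Subject Classification:}
Primary 60J05, 47H09; Secondary 49J53, 65K05.

\noindent\textbf{Keywords:} Averaged mappings, paracontractions,
stochastic feasibility, iterated random functions, metric
subregularity, geometric convergence in expectation.}

\section{Introduction}

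Given self-mappings $T_i$ ($i\in I$) of a metric space and a random
index $\xi$, consider the problem
\[
  \text{Find } x^*\in C:=\{x \mid T_\xi x=x \text{ almost surely}\}.
\]
For projectors onto convex sets this is the \emph{stochastic
feasibility problem} of Butnariu and Fl\aa m \cite{BF}. The
\emph{random function iteration} approaches it by applying one
independently drawn mapping at each step. The main theorem of Hermer,
Luke and Sturm \cite[Theorem 3.15]{HLS} says that, for uniformly
averaged mappings on a separable Hilbert space, the expected distance
to $C$ shrinks by a uniform factor at every step if and only if
$\dist^2(x,C)$ is bounded by a multiple of $\E\norm{x-T_\xi x}^2$. The
purpose of this note is to simplify its proof.

For projectors, the sufficiency of such a bound appears in Leventhal
and Lewis \cite{LL} and Nedi\'c \cite{Nedic}; see also \cite{NRP}. The
deterministic equivalence is in Luke, Teboulle and Thao
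\cite[Theorems 3.11 and 3.12]{LTT}. Sufficiency has since been extended
to much more general algorithms by Combettes and Madariaga
\cite[Section 5]{CM} in Hilbert spaces, and by Pischke and Powell
\cite{PP} in complete separable metric spaces. Both work with
conditional inequalities along the trajectory, and the latter use a
measurable selection of almost nearest points of the solution set. The
only proof of the stochastic equivalence known to us is that of
\cite{HLS}.

That proof compares the iterate $X_{k+1}$ with the random point
$P_CX_k$, which takes three preparations. The set $C$ is shown to be
closed and convex, so that the projector $P_C$ exists
\cite[Lemma 3.7]{HLS}. Separability is used to find one null set off
which all points of $C$ are fixed simultaneously
\cite[Lemma 2.4]{HLS}. Finally, conditional expectation and
disintegration are set up for variables that need not be integrable
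\cite[Theorems A.8 and A.9]{HLS}. In Theorem~\ref{thm:main} we avoid
all three by comparing with a \emph{deterministic} point $c\in C$,
taking the expectation, and only then taking the infimum over $c$. The
two pointwise estimates involved are not new: they are those of
\cite{LTT,HLS}, and our necessity argument is theirs with the projector
removed. Integrating a one-step estimate along a Markov chain is the
usual drift argument \cite{MT}. What we contribute is the order of the
steps, which leaves no lemma about $C$ to be proved and no use for the
Hilbert space structure.

The longest arguments in \cite{HLS} concern almost sure convergence,
and we shorten these as well. For paracontractions, the proof there
classifies the invariant measures and uses the Feller property and weak
compactness of measures. Matias and Pent\'on Machado \cite{MP}, who
allow stationary ergodic indices, use invariant random measures and
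Poincar\'e recurrence. For averaged mappings, \cite{HLS} uses the
Robbins--Siegmund theorem \cite{RS}. With independent indices, one
telescoping sum (Lemma~\ref{lem:test}) replaces these tools and reduces
both cases to classical arguments about a single mapping
(Theorems~\ref{thm:para} and~\ref{thm:weak}). This part is independent
of the proof of the main theorem.

\section{Stochastic Fixed Point Setting}

Let $(G,d)$ be a metric space with Borel $\sigma$-algebra
$\mathcal{B}(G)$, let $(I,\mathcal{I})$ be a measurable space, and let
$T_i:G\to G$ ($i\in I$) be continuous. Let $\xi$ be an $I$-valued
random variable on $(\Omega,\mathcal{F},\PP)$ with law $\PP^\xi$. The
random function iteration (RFI) with initial distribution $\mu$ is
\[
  X_0\sim\mu,\qquad X_{k+1}=T_{\xi_k}X_k\qquad(k=0,1,2,\dots).
\]
Our standing assumptions are those of \cite{HLS}.

\paragraph{Standing Assumption 1.}
The variables $X_0,\xi_0,\xi_1,\dots$ are independent, and each $\xi_k$
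has law $\PP^\xi$. The mapping $(x,i)\mapsto T_ix$ is
$\mathcal{B}(G)\otimes\mathcal{I}$-measurable.

\paragraph{Standing Assumption 2 (consistency).}
$C:=\{x\in G\mid \PP(T_\xi x=x)=1\}\ne\emptyset$.

\medskip
The iterate $X_k$ is a measurable function of
$X_0,\xi_0,\dots,\xi_{k-1}$, so the law of $(X_k,\xi_k)$ is the product
of its marginals. By Tonelli's theorem, for every Borel function
$f:G\to[0,\infty)$ the function $\mathcal{P}f(x):=\E f(T_\xi x)$ is
Borel and
\begin{equation}\label{eq:tonelli}
  \E f(X_{k+1})=\E\,\mathcal{P}f(X_k).
\end{equation}
Expectations of nonnegative variables are allowed to be infinite, and
$0\cdot\infty=0$.

\section{Convergence Analysis}

We use the following properties of a mapping $T$ with fixed point set
$\Fix T$.
\begin{itemize}
\item $T$ is \emph{quasi-nonexpansive} if $d(Tx,y)\le d(x,y)$ for all
  $x\in G$ and $y\in\Fix T$.
\item $T$ is a \emph{paracontraction} if it is continuous and
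  $d(Tx,y)<d(x,y)$ for all $x\notin\Fix T$ and $y\in\Fix T$.
\item On a real Hilbert space $\HH$, $T$ is \emph{$\alpha$-averaged},
  where $\alpha\in(0,1)$, if
  \begin{equation}\label{eq:averaged}
    (\forall x,y\in\HH)\qquad
    \norm{Tx-Ty}^2+\frac{1-\alpha}{\alpha}\norm{(x-Tx)-(y-Ty)}^2
    \le\norm{x-y}^2 .
  \end{equation}
\end{itemize}
Paracontractions and averaged mappings are quasi-nonexpansive. Averaged
mappings are also nonexpansive, that is, $1$-Lipschitz.

\subsection{Linear rates of convergence}

Write
\[
  D(x):=\dist(x,C),\qquad R(x):=\E\,d(x,T_\xi x)^2 .
\]
All we need to know about the mappings is that, for some $\beta>0$,
\begin{equation}\label{eq:descent}
  (\forall x\in G)(\forall c\in C)\qquad
  \E\,d(T_\xi x,c)^2+\beta R(x)\le d(x,c)^2 .
\end{equation}
In the setting of \cite[Theorem 3.15]{HLS}, each $T_i$ is
$\alpha_i$-averaged with $\alpha_i\le\alpha<1$. Then
\eqref{eq:descent} holds with $\beta=(1-\alpha)/\alpha$. To see this,
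put $y=c$ in \eqref{eq:averaged}, use $(1-\alpha_i)/\alpha_i\ge\beta$
and $T_\xi c=c$ a.s., and take expectations. The next theorem therefore
contains \cite[Theorems 3.11 and 3.15]{HLS}, including their constants.

\begin{thm}[characterization of geometric convergence]\label{thm:main}
  Let the standing assumptions and \eqref{eq:descent} hold. The
  following are equivalent.
  \begin{enumerate}[label=(\roman*)]
  \item There is $\kappa>0$ such that $D(x)^2\le\kappa R(x)$ for all
    $x\in G$.
  \item There is $r\in[0,1)$ such that $\E D(T_\xi x)\le rD(x)$ for all
    $x\in G$.
  \item There is $r\in[0,1)$ such that $\E D(X_{k+1})\le r\,\E D(X_k)$
    for every initial distribution and every $k\ge0$.
  \end{enumerate}
  Statements (ii) and (iii) hold for the same values of $r$. Given (i),
  one can take $r=\sqrt{\max\{1-\beta/\kappa,0\}}$. Given (ii), one can
  take $\kappa=(1-r)^{-2}$.
\end{thm}

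\begin{proof}
  Fix $x\in G$ and put $m:=\E D(T_\xi x)=\mathcal{P}D(x)$. For each
  $c\in C$ we have $m^2\le\E D(T_\xi x)^2\le\E\,d(T_\xi x,c)^2$, so
  \eqref{eq:descent} gives $m^2+\beta R(x)\le d(x,c)^2$. Taking the
  infimum over $c$ yields
  \begin{equation}\label{eq:upper}
    m^2+\beta R(x)\le D(x)^2 .
  \end{equation}
  The triangle inequality $D(x)\le D(T_\xi x)+d(x,T_\xi x)$ gives, in
  expectation,
  \begin{equation}\label{eq:lower}
    D(x)\le m+\sqrt{R(x)} .
  \end{equation}

  If (i) holds, then $m^2\le(1-\beta/\kappa)D(x)^2$ by
  \eqref{eq:upper}, which is (ii). If (ii) holds, then
  $(1-r)D(x)\le\sqrt{R(x)}$ by \eqref{eq:lower}, which is (i).
  Statement (ii) reads $\mathcal{P}D\le rD$, so it implies (iii) by
  \eqref{eq:tonelli}. Conversely, (ii) is the case $X_0=x$, $k=0$ of
  (iii).
\end{proof}

\begin{rem}[null sets and constants]
  The exceptional set in ``$T_\xi c=c$ a.s.'' depends on $c$. This does
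  no harm, because the infimum over $c$ is taken in an inequality
  between numbers. The infimum need not be attained. The maximum in the
  formula for $r$ matters only in the trivial case $D\equiv0$, since
  otherwise (i) and \eqref{eq:upper} force $\kappa\ge\beta$.
\end{rem}

Geometric convergence is sometimes understood in the weaker sense that
$\E D(X_k)\le Mr^k\,\E D(X_0)$, with $M$ and $r<1$ independent of the
initial distribution. For nonexpansive mappings this also implies (i),
by the next corollary with $n$ so large that $Mr^n<1$. The idea comes
from the deterministic result of Kohlenbach, L\'opez-Acedo and Nicolae
\cite[Proposition 4.4]{KLN}.

\begin{cor}[contraction after several steps]
  In the setting of Theorem~\ref{thm:main}, let each $T_i$ be
  nonexpansive. Suppose there are $n\ge1$ and $q\in[0,1)$ such that
  $\E D(X_n)\le qD(x)$ for every deterministic start $X_0=x$. Then
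  (i)--(iii) hold, with $\kappa=n^2(1-q)^{-2}$.
\end{cor}

\begin{proof}
  Nonexpansiveness gives $d(X_{k+1},x)\le d(X_k,x)+d(T_{\xi_k}x,x)$.
  Summing over $k<n$, we obtain
  $(1-q)D(x)\le D(x)-\E D(X_n)\le\E\,d(X_n,x)\le n\sqrt{R(x)}$.
\end{proof}

\subsection{RFI on a proper metric space}

We turn to almost sure convergence, for which no error bound is assumed.
The following lemma holds in any metric space. It says that, along
almost every trajectory, the progress towards $c$ that a \emph{fixed}
mapping $T_i$ could make tends to zero.

\begin{lemma}[vanishing progress]\label{lem:test}
  Let the standing assumptions hold, let each $T_i$ be
  quasi-nonexpansive, and fix $c\in C$. For almost every $\omega$, the
  sequence $d(X_k(\omega),c)$ is nonincreasing, and its limit
  $\ell(\omega)$ satisfies
  \[
    d(T_iX_k(\omega),c)\to\ell(\omega)
    \qquad\text{for $\PP^\xi$-almost every } i .
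  \]
\end{lemma}

\begin{proof}
  The set $J:=\{i\mid T_ic=c\}$ has $\PP^\xi(J)=1$. Almost surely every
  $\xi_k$ lies in $J$, which gives the monotonicity. The bounded
  function $V:=\arctan d(\cdot,c)$ satisfies $V\circ T_i\le V$ for
  $i\in J$. By Tonelli's theorem and \eqref{eq:tonelli},
  \[
    \E\int_J\sum_{k\ge0}\bigl(V(X_k)-V(T_iX_k)\bigr)\,\PP^\xi(\mathrm{d}i)
    =\sum_{k\ge0}\bigl(\E V(X_k)-\E V(X_{k+1})\bigr)\le\frac{\pi}{2}.
  \]
  For almost every $\omega$, the series on the left therefore converges
  for almost every $i$. Its terms then tend to zero, so
  $V(T_iX_k(\omega))\to\arctan\ell(\omega)<\pi/2$.
\end{proof}

If $G$ is separable, we can apply the monotonicity statement to each
point of a countable dense subset of $C$. By continuity of $d$, almost
every trajectory is then \emph{Fej\'er monotone}:
\begin{equation}\label{eq:fejer}
  (\forall y\in C)(\forall k\ge0)\qquad d(X_{k+1},y)\le d(X_k,y).
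\end{equation}

A metric space is \emph{proper} if its closed bounded sets are compact.
Such a space is separable. Compact spaces and $\mathbb{R}^n$ are proper,
so the next statement contains \cite[Theorems 3.5 and 3.6]{HLS}. Given
the lemma, its proof is the classical cluster point argument for
paracontractions; compare \cite{EKN}.

\begin{thm}[almost sure convergence for paracontractions]\label{thm:para}
  Let the standing assumptions hold, let $G$ be proper, and let each
  $T_i$ be a paracontraction. For every initial distribution, $(X_k)$
  converges almost surely to a $C$-valued random variable.
\end{thm}

\begin{proof}
  Fix $c\in C$ and a trajectory satisfying \eqref{eq:fejer} and the
  conclusion of Lemma~\ref{lem:test}. It is bounded, so it has a cluster
  point $x$. For almost every $i$ we have $T_ic=c$ and, by continuity,
  $d(T_ix,c)=\ell=d(x,c)$. For a paracontraction this forces $T_ix=x$.
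  Hence $x\in C$, and \eqref{eq:fejer} with $y=x$ shows that $X_k\to x$.
  The limit is measurable, being a pointwise limit of measurable
  mappings off a null set.
\end{proof}

\subsection{Weak convergence in Hilbert spaces}

The next statement contains \cite[Theorems 3.8 and 3.9]{HLS} and does
not need their hypothesis $\sup_i\alpha_i<1$. After its first display,
the proof consists of the classical demiclosedness and Fej\'er arguments
\cite{Opial}, \cite[Chapters 4 and 5]{BC}, which we write out for
completeness. Demiclosedness of the individual mappings is also the
basis of the weak convergence result in \cite[Section 5]{CM}.

\begin{thm}[almost sure weak convergence for averaged mappings]
  \label{thm:weak}
  Let the standing assumptions hold on a real Hilbert space $\HH$, and
  let each $T_i$ be $\alpha_i$-averaged. For every initial distribution,
  almost surely all weak cluster points of $(X_k)$ lie in $C$. If $\HH$
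  is separable, there is a $C$-valued random variable $X$ such that,
  almost surely, $X_k\to X$ weakly and $P_CX_k\to X$ strongly.
\end{thm}

\begin{proof}
  Fix $c\in C$ and a trajectory satisfying the conclusion of
  Lemma~\ref{lem:test}. It is bounded, and for almost every $i$
  inequality \eqref{eq:averaged} gives
  \[
    \frac{1-\alpha_i}{\alpha_i}\norm{X_k-T_iX_k}^2
    \le\norm{X_k-c}^2-\norm{T_iX_k-c}^2\to0 .
  \]
  Let a subsequence converge weakly to $x$. For each such $i$,
  nonexpansiveness gives $\norm{X_k-T_ix}\le\norm{X_k-x}+o(1)$. Along
  the subsequence, therefore,
  \[
    \norm{x-T_ix}^2
    =\norm{X_k-T_ix}^2-\norm{X_k-x}^2-2\act{X_k-x,\,x-T_ix}\le o(1).
  \]
  Thus $T_ix=x$ for almost every $i$, that is, $x\in C$.

  Now let $\HH$ be separable, so that we may assume \eqref{eq:fejer}.
  If $x$ and $y$ are weak cluster points, then
  \[
    2\act{X_k,x-y}=\norm{X_k-y}^2-\norm{X_k-x}^2+\norm{x}^2-\norm{y}^2
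  \]
  converges. Hence $\act{x,x-y}=\act{y,x-y}$ and $x=y$. So $X_k$
  converges weakly to some $X\in C$, which is measurable because its
  coordinates in an orthonormal basis are.

  The fixed point set of a nonexpansive self-mapping of $\HH$ is closed
  and convex \cite[Propositions 4.13 and 4.14]{BC}. Any countably many
  points of $C$ lie together in $\Fix T_i$ for almost every $i$, so $C$
  is closed and convex too. Put $p_k:=P_CX_k$, so that
  $\act{X_k-p_k,\,y-p_k}\le0$ for all $y\in C$. For $n\ge k$, this
  inequality at index $n$ and \eqref{eq:fejer} give
  \[
    \norm{p_n-p_k}^2\le\norm{X_n-p_k}^2-\norm{X_n-p_n}^2
    \le D(X_k)^2-D(X_n)^2 .
  \]
  Hence $D(X_k)$ is nonincreasing and $(p_k)$ is Cauchy, with limit $p$,
  say. Passing to the limit in $\act{X_k-p_k,\,X-p_k}\le0$ gives
  $\norm{X-p}^2\le0$.
\end{proof}

\section{Applications}

We close with the case of stochastic projections and a check on the
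constants. Projectors onto nonempty closed convex sets are
$\frac12$-averaged \cite[Proposition 4.8]{BC}, so
Theorem~\ref{thm:main} applies to them with $\beta=1$. In particular,
the necessary condition of \cite[Theorem 4.3]{HLS} holds without
separability.

\begin{cor}[stochastic projections]
  Let the standing assumptions hold, where $T_i$ is the projector onto a
  nonempty closed convex subset $C_i$ of a real Hilbert space $\HH$. If
  $D(x)^2\le\kappa\,\E\dist^2(x,C_\xi)$ for all $x\in\HH$, then
  $\PP(x\in C_\xi)\le\sqrt{1-1/\kappa}$ for all $x\notin C$.
\end{cor}

\begin{proof}
  For $x\notin C$ we have $R(x)>0$. By \eqref{eq:upper}, it follows that
  $D(x)>0$ and $\kappa\ge1$. Since $T_\xi x=x$ on the event
  $\{x\in C_\xi\}$, Theorem~\ref{thm:main} gives
  \[
    \PP(x\in C_\xi)\,D(x)\le\E D(T_\xi x)\le\sqrt{1-1/\kappa}\;D(x).
    \qedhere
  \]
\end{proof}

\begin{example}[sharpness of the constants]
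  Take a single mapping $T$ on $\mathbb{R}^2$. If
  $T=(1-\alpha)\mathrm{Id}+\alpha U$, where $U\ne\mathrm{Id}$ is a
  rotation, then $C=\{0\}$ and \eqref{eq:averaged} is an equality. Hence
  \eqref{eq:upper} is an equality, and the best constants satisfy
  $r^2=1-\beta/\kappa$. If $T=r\,\mathrm{Id}$ with $r\in[0,1)$, then $T$
  is $\frac12$-averaged, \eqref{eq:lower} is an equality, and the best
  constant in (i) is $(1-r)^{-2}$. Neither formula in
  Theorem~\ref{thm:main} can therefore be improved in general.
\end{example}

\end{document}
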